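\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\ua}{\underline{\alpha}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof for Byzantine-Robust Decentralized \\ Stochastic Optimization over Static and Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Peng, Li and Ling proved that a stochastic subgradient method with a total variation (TV) penalty withstands Byzantine attacks: its mean-square error is at most an $O(1/k)$ term plus an explicit constant. We give one short proof of their main theorems for static and time-varying networks, with the same step sizes, penalty threshold and error bounds. The proof adds three elementary inequalities between function values, for the whole network at once. It uses neither co-coercivity of gradients, nor edge multipliers at the optimum, nor a bound on the second moment of the update direction. The two network models differ only in one Lipschitz estimate. One of the constants improves as a by-product.
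\end{abstract}

\begin{keyword}
Byzantine attacks \sep decentralized stochastic optimization \sep exact penalty \sep convergence analysis
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:1}

In decentralized stochastic optimization, agents minimize a sum of private costs by sampling their own data and exchanging models with their neighbors. If the received models are averaged, a single Byzantine agent, which may send anything, can move the result arbitrarily far. One remedy is to use only the signs of the differences between models. This amounts to a subgradient step on a TV penalty, and it bounds the influence of every message.

Ben-Ameur, Bianchi and Jakubowicz \cite{BBJ} used the TV penalty for robust \textit{deterministic} consensus and characterized when it is exact; see also \cite{ZYB}. The RSA method of \cite{RSA} treats \textit{stochastic} costs with a central server. Peng, Li and Ling \cite{PLL} extended the method and its analysis to \textit{decentralized} networks, both static and time-varying. Their main results, Theorems 3 and 6 of \cite{PLL}, are the subject of this paper. Later works add variance reduction \cite{BRAVO}, proximal steps \cite{Prox} and gradient sketching \cite{SEGA}. These analyze modified algorithms, and we know of no earlier proof of the two theorems simpler than the original one.

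The original proof expands the squared error of each agent. This produces the squared norm of the update direction, which is unbounded. To control it, one subtracts the optimality conditions of the penalized problem, splits the result into four terms, and cancels the gradient term by the co-coercivity inequality for strongly convex functions \cite[Theorem 2.1.12]{Nesterov}. The calculation is carried out once for each network model.

A different technique comes from \textit{stochastic composite} optimization. Lan \cite{Lan} and Ghadimi and Lan \cite{GL} compare function values at the \textit{new} iterate, and let the squared length of the step absorb both the noise and the nonsmooth part of the cost. We borrow this idea. Function values have also been used to analyze accelerated Byzantine-robust methods with a central server and a smooth penalty \cite{FRPG,Dong}. In \cite{Dong}, as here, the attacks may depend on the current samples.

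This paper shows that the technique gives the theorems of \cite{PLL}, with their exact constants, in about a page. We write the two network models in a common notation (Section \ref{sec:2}), state the results (Section \ref{sec:3}), and identify the parts of the original argument that are no longer needed (Section \ref{sec:4}). The appendices contain the complete proofs, which use no result of the works above beyond the textbook quadratic bounds for smooth and strongly convex functions.

\section{Problem Statement and Algorithm}
\label{sec:2}

We recall the setting of \cite{PLL}. The agents $1,\dots,n$ are divided into a regular set $\cR$, with $|\cR|\ge2$, and a Byzantine set $\cB$. Regular agent $i$ has the cost $f_i(\tilde x):=\E[F(\tilde x,\xi_i)]+f_0(\tilde x)$, where $\xi_i\sim\mathcal D_i$ is a data sample and $f_0$ is a smooth regularizer. The goal is to find
\[
\tilde x^*=\arg\min_{\tilde x\in\R^p}\ \sum_{i\in\cR}f_i(\tilde x).
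\]
We write $x=[x_i]\in\R^{|\cR|p}$ for the stacked local models, $[\tilde x^*]$ for the stack of $|\cR|$ copies of $\tilde x^*$, and $\|\cdot\|$ for the Euclidean norm. Given $\lambda>0$ and weights $a_{ij}\in[0,1]$ on the pairs $i<j$ of regular agents, the penalized problem is
\begin{equation}\label{eq:pen}
x^*=\arg\min_x\ f(x)+h(x),\qquad f(x):=\sum_{i\in\cR}f_i(x_i),\qquad h(x):=\lambda\sum_{i<j}a_{ij}\|x_i-x_j\|_1 .
\end{equation}

At time $k$ the agents communicate over an undirected graph, in which $i\in\cR$ has regular neighbors $\cR_i^k$ and Byzantine neighbors $\cB_i^k$. Starting from a given $x^0$, agent $i$ draws a sample $\xi_i^k$ and sets
\begin{equation}\label{eq:alg}
x_i^{k+1}=x_i^k-\alpha^k\Big(\nabla F(x_i^k,\xi_i^k)+\nabla f_0(x_i^k)+\lambda\sum_{j\in\cR_i^k}\sign(x_i^k-x_j^k)+\lambda\sum_{j\in\cB_i^k}\sign(x_i^k-z_j^k)\Big).
\end{equation}
The sign acts entrywise, with $\sign(0)\in[-1,1]$. The Byzantine messages $z_j^k$ may depend on the recipient, on the graphs, and on all samples drawn up to and including time $k$.

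\subsection{Static Network Case}

Here $\cR_i^k=\cR_i$ and $\cB_i^k=\cB_i$ for all $k$. We set $a_{ij}=1$ if $i$ and $j$ are neighbors, and $a_{ij}=0$ otherwise. Ties between regular neighbors are resolved so that the first sum in \eqref{eq:alg}, with its factor $\lambda$, forms a subgradient of $h$. It suffices that the two ends of an edge use opposite values, for instance $\sign(0)=0$. The proof in \cite{PLL} uses this convention tacitly, and Section \ref{sec:4} shows that the static theorem is false without it.

\subsection{Time-Varying Network Case}

Here the sequence of graphs is random and independent of the samples. Almost surely, each pair $i<j$ of regular agents is joined with a limiting frequency, which we take as $a_{ij}$. We fix any such realization of the graphs and take expectations over the samples, so all conclusions hold almost surely in the graphs. Let $\cR_i\supseteq\bigcup_k\cR_i^k$ and $\cB_i\supseteq\bigcup_k\cB_i^k$ be the sets of possible regular and Byzantine neighbors of $i$. Note that $a_{ij}>0$ implies $j\in\cR_i$ and $i\in\cR_j$.

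One connectivity assumption covers both cases.

\begin{assumption}\label{as:conn}
\textbf{(Network Connectivity)} The graph on $\cR$ with edges $\{(i,j):a_{ij}>0\}$ is connected.
\end{assumption}

\section{Performance Analysis}
\label{sec:3}

The assumptions on the costs and the samples are those of \cite{PLL}.

\begin{assumption}\label{as:sc}
\textbf{(Strong Convexity)} Each $f_i$, $i\in\cR$, is $u_i$-strongly convex with $u_i>0$.
\end{assumption}

\begin{assumption}\label{as:lip}
\textbf{(Lipschitz Continuous Gradients)} Each $\nabla f_i$, $i\in\cR$, is $L_i$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:var}
\textbf{(Bounded Variance)} The samples $\xi_i^k\sim\mathcal D_i$ are independent of the past. For every $\tilde x$, the noise $\nabla F(\tilde x,\xi_i^k)+\nabla f_0(\tilde x)-\nabla f_i(\tilde x)$ has mean zero and expected squared norm at most $\delta_i^2$.
\end{assumption}

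Each theorem below holds for both network models. The first says that a large penalty is exact \cite[Theorems 1 and 4]{PLL}. Let $A$ be the weighted incidence matrix, whose column for the edge $(i,j)$ has $a_{ij}$ in row $i$, $-a_{ij}$ in row $j$, and zeros elsewhere. Let $\sigma$ be its smallest nonzero singular value.

\begin{theorem}\label{th:exact}
Under Assumptions \ref{as:conn} and \ref{as:sc}, if $\lambda\ge\lambda_0:=\frac{\sqrt{|\cR|}}{\sigma}\max_{i\in\cR}\|\nabla f_i(\tilde x^*)\|_\infty$, then $x^*=[\tilde x^*]$.
\end{theorem}

The second theorem bounds the distance to $x^*$ \cite[Theorems 2 and 5]{PLL}. For some $\epsilon>0$, let
\begin{equation}\label{eq:step}
\eta=\min_{i\in\cR}\frac{2u_iL_i}{u_i+L_i}-\epsilon>0,\qquad
\ua=\min_{i\in\cR}\frac1{4(u_i+L_i)},\qquad
\oa>\frac1\eta,\qquad
\alpha^k=\min\Big\{\ua,\frac{\oa}{k+1}\Big\},
\end{equation}
and let $k_0$ be the least $k\ge0$ with $\oa/(k+1)\le\ua$. Define $R,B,\delta\ge0$ by
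\[
R^2=\lambda^2p\sum_{i\in\cR}|\cR_i|^2,\qquad B^2=\lambda^2p\sum_{i\in\cR}|\cB_i|^2,\qquad \delta^2=\sum_{i\in\cR}\delta_i^2 .
\]
In this notation, the constants of \cite{PLL} are
\begin{gather*}
\Delta_0=32R^2+4B^2+2\delta^2,\qquad
\Delta_1=\max\Big\{\frac{\oa^2\Delta_0}{\eta\oa-1},\ (k_0+1)\E\|x^{k_0}-x^*\|^2+\frac{\oa^2\Delta_0}{k_0+1}\Big\},\\
\Delta_2=\frac{B^2}{\epsilon}\quad\text{(static)},\qquad\qquad
\Delta_2=\frac{2B^2+8R^2}{\epsilon}\quad\text{(time-varying)}.
\end{gather*}
For time-varying networks they are called $\Delta_4,\Delta_5,\Delta_6$ there.

\begin{theorem}\label{th:conv}
Under Assumptions \ref{as:sc}--\ref{as:var}, for every $\lambda>0$ and every attack, the iterates \eqref{eq:alg} with step sizes \eqref{eq:step} satisfy
\begin{align}
\E\|x^{k+1}-x^*\|^2&\le(1-\eta\ua)^k\|x^0-x^*\|^2+\frac{\ua\Delta_0+\Delta_2}{\eta}, && k<k_0,\label{eq:early}\\
\E\|x^{k+1}-x^*\|^2&\le\frac{\Delta_1}{k+1}+\oa\Delta_2, && k\ge k_0.\label{eq:late}
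\end{align}
Both bounds remain true if $\Delta_0$ is replaced everywhere by the smaller constant $16R^2+2\delta^2$.
\end{theorem}

The proof explains why $\Delta_2$ has two values. Over a static network, linearizing the penalty costs at most $2R$ times the length of the step, so it behaves like noise. Over a time-varying network, it costs at most $2R$ times the distance to $x^*$, so it behaves like an attack. The main theorem \cite[Theorems 3 and 6]{PLL} follows from the two results above.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:conn}--\ref{as:var} hold, use the step sizes \eqref{eq:step}, and let $k\ge k_0$. If $\lambda\ge\lambda_0$, then
\begin{equation}\label{eq:main1}
\E\|x^{k+1}-[\tilde x^*]\|^2\le\frac{\Delta_1}{k+1}+\oa\Delta_2 .
\end{equation}
If $0<\lambda<\lambda_0$ and $\|x^*-[\tilde x^*]\|^2\le\Delta_3$, then
\begin{equation}\label{eq:main2}
\E\|x^{k+1}-[\tilde x^*]\|^2\le\frac{2\Delta_1}{k+1}+2\oa\Delta_2+2\Delta_3 .
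\end{equation}
\end{theorem}

\section{Comparison with the Original Proof}
\label{sec:4}

\noindent\textbf{What Is Removed.} Most of the proof in \cite{PLL} derives a one-step recursion, first in its Appendix B and again in its Appendix E. Here the recursion comes from the sum of the three inequalities \eqref{eq:i}--\eqref{eq:iii}. The gradient is never squared, so the second-moment estimate and co-coercivity are unnecessary. The point $x^*$ enters only as a minimizer, so the edge multipliers and the monotonicity of the subdifferential are unnecessary too. The attack is estimated once instead of twice, which is why $B$ drops out of $\Delta_0$. There is no agent-by-agent calculation and no second proof for time-varying networks.

\medskip
\noindent\textbf{What Is Kept.} Theorem \ref{th:exact} rests on the same singular value estimate as in \cite{PLL}. We apply it directly to the cost, in effect checking the dual-norm criterion of \cite[Theorem 1]{BBJ}, instead of solving a linear system for multipliers. The final induction is the classical one for $1/k$ step sizes, which goes back to Chung \cite{Chung}. The deduction of Theorem \ref{th:main} is the same as in \cite{RSA,PLL}.

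\medskip
\noindent\textbf{The Convention on Ties.} The text of \cite{PLL} allows any value in $[-1,1]$ for $\sign(0)$, but Step 2 of its Appendix B treats the vector of signs as a subgradient of $h$. This property is also all that we use, and it cannot be dropped. Take two adjacent regular agents with $p=1$, $f_i(t)=t^2/2$, no noise and no Byzantine agents. Then $\tilde x^*=0$, $\lambda_0=0$ and $\Delta_2=0$. If both agents use $\sign(0)=1$, then $(-\lambda,-\lambda)$ is a fixed point of \eqref{eq:alg}, and \eqref{eq:main1} fails for large $k$. The time-varying bounds need no convention, so they also cover static networks with arbitrary ties.

\section{Conclusion}
\label{sec:5}

The guarantees of Peng, Li and Ling for static and time-varying networks follow from one pathwise inequality between function values. The network enters that inequality only through the numbers $R$ and $B$, and through whether the signs form a subgradient of the penalty. Connectivity is needed only to identify the penalized optimum with the consensus optimum.

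\appendix

\section{Proof of Theorem \ref{th:exact}}

\noindent\textbf{Proof.} Let $v=\nabla f([\tilde x^*])$. Optimality of $\tilde x^*$ gives $\sum_iv_i=0$. Take any $x$ and any coordinate $\ell\le p$. Let $v^{(\ell)},x^{(\ell)}\in\R^{|\cR|}$ collect the $\ell$-th entries of the $v_i$ and the $x_i$, and let $m$ be the mean of the entries of $x^{(\ell)}$. By connectivity, the kernel of $A^\top$ consists of the constant vectors, so $\|A^\top x^{(\ell)}\|\ge\sigma\|x^{(\ell)}-m\mathbf 1\|$. Hence
\[
|\langle v^{(\ell)},x^{(\ell)}\rangle|=|\langle v^{(\ell)},x^{(\ell)}-m\mathbf 1\rangle|\le\frac{\|v^{(\ell)}\|}{\sigma}\|A^\top x^{(\ell)}\|\le\lambda_0\|A^\top x^{(\ell)}\|_1 .
\]
Summing over $\ell$ and using $\lambda_0\le\lambda$ gives $|\langle v,x\rangle|\le h(x)$. Since $f$ is convex and $\langle v,[\tilde x^*]\rangle=0$,
\[
f(x)+h(x)\ge f([\tilde x^*])+\langle v,x\rangle+h(x)\ge f([\tilde x^*])=f([\tilde x^*])+h([\tilde x^*]).
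\]
Thus $[\tilde x^*]$ is the minimizer in \eqref{eq:pen}, which is unique by strong convexity. \qed

\section{Proof of Theorem \ref{th:conv}}

\noindent\textbf{Proof.} Let $u=\min_iu_i$ and $L=\max_iL_i$, so that $f$ is $u$-strongly convex and $\nabla f$ is $L$-Lipschitz. Fix $k$ and write $x=x^k$, $y=x^{k+1}$ and $\alpha=\alpha^k$. The step size rule gives
\begin{equation}\label{eq:facts}
\alpha u\le\alpha L\le\frac14,\qquad \eta+\epsilon\le\frac{2u}{1+\alpha u}.
\end{equation}
For the last inequality, choose $i$ with $u_i=u$; then $\eta+\epsilon\le2u/(1+u/L_i)$ and $\alpha\le1/L_i$.

The update \eqref{eq:alg} reads
\[
x-y=\alpha\big(\nabla f(x)+w+g+b\big),
\]
where $w$ is the sampling noise, and $g$ and $b$ stack the regular and Byzantine sign terms, including the factor $\lambda$. All signs lie in $[-1,1]$, so $\|g\|\le R$ and $\|b\|\le B$.

\medskip
\noindent\textbf{Step 1.} Smoothness, strong convexity and the minimality of $x^*$ give, respectively,
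\begin{align}
f(y)&\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2,\label{eq:i}\\
f(x)&\le f(x^*)+\langle\nabla f(x),x-x^*\rangle-\tfrac u2\|x-x^*\|^2,\label{eq:ii}\\
f(x^*)&\le f(y)+h(y)-h(x^*)-\tfrac u2\|y-x^*\|^2.\label{eq:iii}
\end{align}
(For \eqref{eq:iii}, the $u$-strongly convex function $\Phi=f+h$ satisfies $\Phi(x^*)\le\Phi(x^*+t(y-x^*))\le(1-t)\Phi(x^*)+t\Phi(y)-\frac u2t(1-t)\|y-x^*\|^2$. Subtract $\Phi(x^*)$, divide by $t$, and let $t\downarrow0$.)

Add the three inequalities, so that the values of $f$ cancel, and multiply by $2\alpha$. Substitute $\alpha\nabla f(x)=x-y-\alpha(w+g+b)$, and use $2\langle x-y,y-x^*\rangle=\|x-x^*\|^2-\|y-x^*\|^2-\|y-x\|^2$ and $\alpha L\le\frac14$. With $\psi:=h-\langle g,\cdot\rangle$, the result is
\begin{equation}\label{eq:key}
(1+\alpha u)\|y-x^*\|^2+\tfrac34\|y-x\|^2\le(1-\alpha u)\|x-x^*\|^2+2\alpha\big[\psi(y)-\psi(x^*)-\langle b+w,y-x^*\rangle\big].
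\end{equation}

\medskip
\noindent\textbf{Step 2.} The function $h$ is a seminorm with $h(q)\le\lambda\sum_i|\cR_i|\,\|q_i\|_1\le R\|q\|$ for all $q$, so $\psi$ is $2R$-Lipschitz. In the time-varying case we use
\[
\psi(y)-\psi(x^*)\le2R\|y-x^*\|,\qquad\text{and set }\beta=B+2R.
\]
In the static case $g$ is a subgradient of $h$ at $x$, which means that $x$ minimizes $\psi$. (Indeed, with opposite signs at the two ends of each edge, $\langle g,q\rangle=\lambda\sum_{i<j}a_{ij}\langle\sign(x_i-x_j),q_i-q_j\rangle\le h(q)$, with equality at $q=x$.) There we use
\[
\psi(y)-\psi(x^*)\le\psi(y)-\psi(x)\le2R\|y-x\|,\qquad\text{and set }\beta=B.
\]
In both cases $\beta^2/\epsilon\le\Delta_2$, and the bracket in \eqref{eq:key} is at most
\[
\beta\|y-x^*\|+(2R+\|w\|)\|y-x\|-\langle w,x-x^*\rangle .
\]

Put $\tau=\min\{\epsilon,\eta\}$ and $\kappa=\max\{\epsilon,\eta\}$. By \eqref{eq:facts}, $\tau\le u$ and $\alpha\kappa\le\frac12$. Young's inequality gives
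\[
2\beta\|y-x^*\|\le\tau\|y-x^*\|^2+\frac{\beta^2}{\tau},\qquad
2\alpha(2R+\|w\|)\|y-x\|\le\big(\tfrac14+\tfrac12\big)\|y-x\|^2+\alpha^2\big(16R^2+2\|w\|^2\big).
\]
Insert these bounds in \eqref{eq:key}; the terms in $\|y-x\|^2$ cancel. Now take expectations, and let $D_k=\E\|x^k-x^*\|^2$, which is finite by induction on $k$. The samples at time $k$ are independent of $x$, so $\E\langle w,x-x^*\rangle=0$ and $\E\|w\|^2\le\delta^2$. Since $16R^2+2\delta^2\le\Delta_0$, which is all we use about $\Delta_0$, we obtain
\begin{equation}\label{eq:implicit}
\big(1+\alpha(u-\tau)\big)D_{k+1}\le(1-\alpha u)D_k+\frac{\alpha\beta^2}{\tau}+\alpha^2\Delta_0 .
\end{equation}

\medskip
\noindent\textbf{Step 3.} The factor on the left of \eqref{eq:implicit} lies between $1$ and $1+\alpha u$. By \eqref{eq:facts} and $\tau+\kappa=\eta+\epsilon$,
\[
\frac{1-\alpha u}{1+\alpha(u-\tau)}=1-\alpha\,\frac{2u-\tau}{1+\alpha(u-\tau)}\le1-\alpha\Big(\frac{2u}{1+\alpha u}-\tau\Big)\le1-\alpha\kappa .
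\]
Divide \eqref{eq:implicit} by that factor and set $d_k=D_k-\beta^2/(\tau\kappa)$. Then
\begin{equation}\label{eq:rec}
d_{k+1}\le(1-\kappa\alpha^k)\,d_k+(\alpha^k)^2\Delta_0 .
\end{equation}
Since $\tau\kappa=\epsilon\eta$, we also have $0\le D_k-d_k\le\Delta_2/\eta\le\oa\Delta_2$.

For $k<k_0$, iterating \eqref{eq:rec} gives $d_{k+1}\le(1-\kappa\ua)^{k+1}D_0+\ua\Delta_0/\kappa$. This implies \eqref{eq:early}, because $\kappa\ge\eta$.

For $k\ge k_0$, \eqref{eq:rec} reads
\[
(k+1)\,d_{k+1}\le(k+1-\kappa\oa)\,d_k+\frac{\oa^2\Delta_0}{k+1},\qquad\text{where }0\le k+1-\kappa\oa\le k+1 .
\]
At $k=k_0$ the right-hand side is at most $\Delta_1$, by the definition of $\Delta_1$. That definition also gives $\oa^2\Delta_0\le(\kappa\oa-1)\Delta_1$. So if $k>k_0$ and $kd_k\le\Delta_1$, the right-hand side is at most
\[
(k+1-\kappa\oa)\frac{\Delta_1}{k}+(\kappa\oa-1)\frac{\Delta_1}{k}=\Delta_1 .
\]
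By induction, $d_{k+1}\le\Delta_1/(k+1)$ for all $k\ge k_0$, which implies \eqref{eq:late}. \qed

\section{Proof of Theorem \ref{th:main}}

\noindent\textbf{Proof.} If $\lambda\ge\lambda_0$, then $x^*=[\tilde x^*]$ by Theorem \ref{th:exact}, and \eqref{eq:main1} is \eqref{eq:late}. Otherwise, \eqref{eq:main2} follows from \eqref{eq:late} and $\|x^{k+1}-[\tilde x^*]\|^2\le2\|x^{k+1}-x^*\|^2+2\Delta_3$. \qed

\end{document}
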